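\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A short proof of the fractional approximation theorem for error function neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Anastassiou's fractional Jackson type
inequalities for the normalized neural network operators generated by the error
function. Moving each distant node a fixed number of steps toward the point of
evaluation compares the tail of the weights directly with their total. The
normalizing sum therefore never has to be estimated, and the factor $4.019$ in
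the original inequalities becomes $1$. The pointwise and uniform estimates for
continuous, smooth and complex valued functions follow in the same way.
\end{abstract}

\section{Introduction}

Rates of convergence for the neural network operators of Cardaliaguet and
Euvrard were obtained by Anastassiou in \cite{A97}. Chen and Cao \cite{CC}
studied operators built from the logistic function, and in \cite{A12}
Anastassiou estimated the logistic and hyperbolic tangent operators through
Caputo fractional derivatives. In \cite{A14} he did this for the error function.
The main fractional result of that paper, its Theorem 30, is our subject.

The proof in \cite{A14} rests on three facts about the density function. Its
translates form a partition of unity. The denominator of the operator exceeds
$1/4.019$, by monotonicity of the density and the value of $\erf(2)$. The tail
of the numerator is small, by the mean value theorem, comparison of a sum with
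an integral, and an inequality for the Gaussian tail. The left and right
fractional Taylor remainders are then summed and estimated separately. The same
three preliminary steps recur in later work such as \cite{A22}. The moment
method of Costarelli and Spigler \cite{CS}, see also \cite{CCK}, covers general
sigmoidal functions and gives inequalities of a different form. It too estimates
numerator and denominator separately.

Our proof of the main theorem uses none of the three facts. In their place
stands one observation, Lemma \ref{shift}: every distant node can be matched
with its own nearer node, of much larger weight. The nearer node lies between
the distant one and the point of evaluation, so it never leaves the interval,
and nothing is lost at the endpoints. We apply this once to the whole Taylor
remainder. The outcome is Theorem \ref{main}, which contains all four parts of
\cite[Theorem 30]{A14} with smaller constants. The complete argument consists of
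Lemma \ref{shift}, Corollary \ref{split}, Remark \ref{compare} and the proof of
Theorem \ref{main}. Sections 3 and 5 recover the other approximation theorems of
\cite{A14}.

Several ingredients are borrowed. The division into near and distant nodes, and
the use of both Caputo derivatives based at the point of evaluation, are taken
from \cite{A12,A14}. The fractional Taylor formulae are known, see
\cite[p.~54]{D} and \cite{A09}; we include their usual short derivation.
Comparing a tail term by term with a shifted copy is a classical device for
binomial coefficients, see \cite[Section 3.8]{LPV}. What is added here is its
application to the normalized network weights, which we have not seen elsewhere.

The networks involved have one hidden layer and the form
\[
\sum_{j}c_{j}\erf(a_{j}x+b_{j}),\qquad x\in\mathbb{R}.
\]
The operator $A_{n}$ below is a quotient of two of them, with all $a_{j}=n$ and
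integer $b_{j}$.

\section{Basics}

With $\erf(u)=\frac{2}{\sqrt{\pi}}\int_{0}^{u}e^{-t^{2}}dt$, the density
function of \cite{A14} is
\begin{equation}
\chi(u)=\frac{\erf(u+1)-\erf(u-1)}{4}
=\frac{1}{2\sqrt{\pi}}\int_{u-1}^{u+1}e^{-t^{2}}dt,\qquad u\in\mathbb{R}.
\label{chi}
\end{equation}
It is positive and even, and has Gaussian decay.

\begin{definition}
Let $X=[a,b]$ or $X=\mathbb{R}$. Let $n\in\mathbb{N}$ be such that
$K=\{k\in\mathbb{Z}:k/n\in X\}$ is not empty. For $x\in X$ and $k\in K$ put
\begin{equation}
p_{k}=p_{k}(x)=\frac{\chi(nx-k)}{\sum_{l\in K}\chi(nx-l)},
\qquad\text{so that}\quad p_{k}>0,\quad\sum_{k\in K}p_{k}=1.
\label{p}
\end{equation}
For $X=[a,b]$ and $f\in C([a,b])$, the neural network operator of \cite{A14} is
\begin{equation}
A_{n}(f,x)=\sum_{k\in K}p_{k}\,f\Big(\frac{k}{n}\Big).
\end{equation}
\end{definition}

On $[a,b]$ the condition on $n$ reads $\lceil na\rceil\leq\lfloor nb\rfloor$. It
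says only that $A_{n}$ is defined, and it is assumed throughout.

The next lemma is the only estimate of the weights that will be used.

\begin{lemma}
\label{shift}For $x\in X$ and $r>0$,
\begin{equation}
\sum_{k\in K,\ |k-nx|>r}p_{k}\leq e^{-r(r-2)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\lfloor r\rfloor$. The function $t^{2}-(t-m)^{2}$ is nondecreasing in
$t$, and $|r-1-m|\leq1$. So for $t\geq r-1$,
\[
t^{2}-(t-m)^{2}\geq(r-1)^{2}-1=r(r-2).
\]
Inserting this in (\ref{chi}) gives
\begin{equation}
\chi(u)\leq e^{-r(r-2)}\chi(u-m),\qquad u>r.
\label{ratio}
\end{equation}
For $k\in K$ with $|k-nx|>r$, let $k'$ be the integer reached from $k$ by $m$
steps toward $nx$. Since $m\leq r$, it stays strictly on the same side of $nx$.
Hence $k\mapsto k'$ is one-to-one. Also $k'\in K$, because $k'/n$ lies between
$x$ and $k/n$. As $\chi$ is even, (\ref{ratio}) with $u=|k-nx|$ says that
$p_{k}\leq e^{-r(r-2)}p_{k'}$. Sum over these $k$ and use $\sum p_{k'}\leq1$.
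\end{proof}

From now on $\delta>0$ is arbitrary and
\begin{equation}
\varepsilon:=e^{-n\delta(n\delta-2)}.
\label{eps}
\end{equation}

\begin{corollary}
\label{split}Let $x\in X$ and $P,Q\geq0$. Suppose that $|c_{k}|\leq Q$ for all
$k\in K$, and that $|c_{k}|\leq P$ when $|k/n-x|\leq\delta$. Then
\begin{equation}
\Big|\sum_{k\in K}p_{k}c_{k}\Big|\leq P+\varepsilon Q.
\label{PQ}
\end{equation}
In particular, for $X=[a,b]$ and $j\in\mathbb{N}$,
\begin{equation}
\big|A_{n}((\cdot-x)^{j},x)\big|\leq\delta^{j}+\varepsilon(b-a)^{j}.
\label{mom}
\end{equation}
\end{corollary}

\begin{proof}
The nodes within $\delta$ of $x$ have total weight at most $1$. The others have
total weight at most $\varepsilon$, by Lemma \ref{shift} with $r=n\delta$.
\end{proof}

\begin{remark}
\label{compare}\upshape
The inequalities of \cite{A14} concern $\delta=n^{-\beta}$, where $0<\beta<1$
and $n^{1-\beta}\geq3$. Put $s=n^{1-\beta}-2$. Then
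$\varepsilon=e^{-2s}e^{-s^{2}}$ and $e^{2s}\geq(1+s)^{2}\geq4s>2\sqrt{\pi}\,s$,
so
\begin{equation}
\varepsilon<\tau_{n}:=
\frac{1}{2\sqrt{\pi}\,(n^{1-\beta}-2)\,e^{(n^{1-\beta}-2)^{2}}}.
\label{tau}
\end{equation}
The bounds in Sections 3 and 4 turn into exactly those of \cite{A14} if one
takes $\delta=n^{-\beta}$, enlarges $\varepsilon$ to $\tau_{n}$ and, in the case
of $A_{n}$, multiplies the right side by $4.019$.
\end{remark}

For a bounded function $g$ on an interval $J$ we write $\|g\|_{\infty,J}$ for
its supremum norm, and
\[
\omega_{1}(g,\delta)_{J}=\sup\{|g(y)-g(z)|:y,z\in J,\ |y-z|\leq\delta\}
\]
for its modulus of continuity. The subscript $J$ is dropped when $J=X$.

\section{Real Neural Network Approximations}

This section recovers Theorems 12--16 of \cite{A14}. The main theorem does not
depend on it.

The intervals $[u-k-1,u-k+1]$, $k\in\mathbb{Z}$, cover almost every real number
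exactly twice, so (\ref{chi}) gives $\sum_{k\in\mathbb{Z}}\chi(u-k)=1$. Thus
$p_{k}=\chi(nx-k)$ when $X=\mathbb{R}$. The quasi-interpolation, Kantorovich and
quadrature operators $B_{n}$, $C_{n}$, $D_{n}$ of \cite{A14} are therefore
$\sum_{k\in\mathbb{Z}}p_{k}\lambda_{k}(f)$, where $\lambda_{k}(f)$ is,
respectively,
\[
f\Big(\frac{k}{n}\Big),\qquad n\int_{k/n}^{(k+1)/n}f(t)\,dt,\qquad
\sum_{i=0}^{\theta}w_{i}f\Big(\frac{k}{n}+\frac{i}{n\theta}\Big).
\]
Here $\theta\in\mathbb{N}$, $w_{i}\geq0$ and $\sum w_{i}=1$.

\begin{theorem}
\label{cont}Let $f$ be bounded and continuous on $X$, where $X=[a,b]$ for
$A_{n}$ and $X=\mathbb{R}$ for the other operators. Then
\begin{align}
\|L_{n}f-f\|_{\infty}&\leq\omega_{1}(f,\delta)+2\varepsilon\|f\|_{\infty},
&L_{n}&=A_{n},B_{n},\\
\|L_{n}f-f\|_{\infty}&\leq\omega_{1}\Big(f,\delta+\frac{1}{n}\Big)
+2\varepsilon\|f\|_{\infty},&L_{n}&=C_{n},D_{n}.
\end{align}
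\end{theorem}

\begin{proof}
Apply (\ref{PQ}) with $Q=2\|f\|_{\infty}$. For the first line take
$c_{k}=f(k/n)-f(x)$. For the second take $c_{k}=\lambda_{k}(f)-f(x)$, which is
an average of $f(t)-f(x)$ over points $t$ within $1/n$ of $k/n$.
\end{proof}

Smooth functions are handled by subtracting a Taylor polynomial.

\begin{theorem}
\label{smooth}Let $N\in\mathbb{N}$, $f\in C^{N}([a,b])$ and $x\in[a,b]$. Then
\begin{equation}
\begin{split}
|A_{n}(f,x)-f(x)|\leq{}&\sum_{j=1}^{N}\frac{|f^{(j)}(x)|}{j!}
\big(\delta^{j}+\varepsilon(b-a)^{j}\big)\\
&+\frac{\delta^{N}\omega_{1}(f^{(N)},\delta)
+2\varepsilon(b-a)^{N}\|f^{(N)}\|_{\infty}}{N!}.
\end{split}
\end{equation}
The sum disappears at a point where $f',\dots,f^{(N)}$ vanish. Replacing
$|f^{(j)}(x)|$ by $\|f^{(j)}\|_{\infty}$ gives a bound for
$\|A_{n}f-f\|_{\infty}$.
\end{theorem}

\begin{proof}
The value $f(k/n)$ differs from that of the Taylor polynomial of degree $N$ at
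$x$ by
\[
c_{k}=\int_{x}^{k/n}\frac{(k/n-t)^{N-1}}{(N-1)!}
\big(f^{(N)}(t)-f^{(N)}(x)\big)\,dt.
\]
Apply (\ref{PQ}) with $P=\delta^{N}\omega_{1}(f^{(N)},\delta)/N!$ and
$Q=2(b-a)^{N}\|f^{(N)}\|_{\infty}/N!$, and use (\ref{mom}) for the nonconstant
terms of the polynomial.
\end{proof}

\section{Fractional Neural Network Approximation}

As usual, $f\in AC^{N}([a,b])$ means that $f^{(N-1)}$ is absolutely continuous.

\begin{definition}
Let $\alpha>0$, $\alpha\notin\mathbb{N}$, $N=\lceil\alpha\rceil$, and let
$f\in AC^{N}([a,b])$ with $f^{(N)}\in L_{\infty}([a,b])$. The left and right
Caputo derivatives based at $x\in[a,b]$ are
\begin{align}
D_{\ast x}^{\alpha}f(t)&=\frac{1}{\Gamma(N-\alpha)}
\int_{x}^{t}(t-y)^{N-\alpha-1}f^{(N)}(y)\,dy,&&t\in[x,b],\label{left}\\
D_{x-}^{\alpha}f(t)&=\frac{(-1)^{N}}{\Gamma(N-\alpha)}
\int_{t}^{x}(y-t)^{N-\alpha-1}f^{(N)}(y)\,dy,&&t\in[a,x].\label{right}
\end{align}
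We abbreviate
\begin{align*}
W_{+}(x)&=\omega_{1}(D_{\ast x}^{\alpha}f,\delta)_{[x,b]},&
M_{+}(x)&=\|D_{\ast x}^{\alpha}f\|_{\infty,[x,b]},\\
W_{-}(x)&=\omega_{1}(D_{x-}^{\alpha}f,\delta)_{[a,x]},&
M_{-}(x)&=\|D_{x-}^{\alpha}f\|_{\infty,[a,x]}.
\end{align*}
\end{definition}

Since $f^{(N)}$ is essentially bounded, both integrals exist for every $t$ in
their range and vanish at $t=x$, and
\begin{equation}
\frac{1}{2}W_{\pm}(x)\leq M_{\pm}(x)\leq
\frac{(b-a)^{N-\alpha}}{\Gamma(N-\alpha+1)}\|f^{(N)}\|_{\infty}.
\label{finite}
\end{equation}

We can now prove the main theorem. By Remark \ref{compare}, its parts i)--iv)
imply the inequalities (84)--(87) that make up \cite[Theorem 30]{A14}.

\begin{theorem}
\label{main}Let $\alpha>0$, $\alpha\notin\mathbb{N}$, $N=\lceil\alpha\rceil$,
and let $f\in AC^{N}([a,b])$ with $f^{(N)}\in L_{\infty}([a,b])$. For
$x\in[a,b]$, $\delta>0$ and $\varepsilon$ as in (\ref{eps}), put
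\[
E(x)=\frac{\delta^{\alpha}\big(W_{-}(x)+W_{+}(x)\big)
+\varepsilon\big((x-a)^{\alpha}M_{-}(x)+(b-x)^{\alpha}M_{+}(x)\big)}
{\Gamma(\alpha+1)}.
\]
Then, with empty sums equal to zero,

i)
\begin{equation}
\Big|A_{n}(f,x)-\sum_{j=1}^{N-1}\frac{f^{(j)}(x)}{j!}A_{n}((\cdot-x)^{j},x)
-f(x)\Big|\leq E(x);
\label{i}
\end{equation}

ii) if $f^{(j)}(x)=0$ for $j=1,\dots,N-1$, then
\begin{equation}
|A_{n}(f,x)-f(x)|\leq E(x);
\label{ii}
\end{equation}

iii)
\begin{equation}
|A_{n}(f,x)-f(x)|\leq\sum_{j=1}^{N-1}\frac{|f^{(j)}(x)|}{j!}
\big(\delta^{j}+\varepsilon(b-a)^{j}\big)+E(x);
\label{iii}
\end{equation}

iv) with the suprema taken over $[a,b]$,
\begin{equation}
\begin{split}
\|A_{n}f-f\|_{\infty}\leq{}&\sum_{j=1}^{N-1}\frac{\|f^{(j)}\|_{\infty}}{j!}
\big(\delta^{j}+\varepsilon(b-a)^{j}\big)\\
&+\frac{\delta^{\alpha}}{\Gamma(\alpha+1)}(\sup W_{-}+\sup W_{+})\\
&+\frac{\varepsilon(b-a)^{\alpha}}{\Gamma(\alpha+1)}(\sup M_{-}+\sup M_{+}).
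\end{split}
\label{iv}
\end{equation}
In particular $A_{n}f\rightarrow f$ uniformly as $n\rightarrow\infty$.
\end{theorem}

\begin{proof}
Let
\[
R(t)=f(t)-\sum_{j=0}^{N-1}\frac{f^{(j)}(x)}{j!}(t-x)^{j}.
\]
Since $\sum p_{k}=1$, the left side of (\ref{i}) is $|A_{n}(R,x)|$.

Fix a sign and $h>0$ with $x\pm h\in[a,b]$. On $[0,h]$ put $F(v)=f(x\pm v)$ and
\[
G(u)=\frac{1}{\Gamma(N-\alpha)}\int_{0}^{u}(u-v)^{N-\alpha-1}F^{(N)}(v)\,dv.
\]
The substitution $y=x\pm v$ in (\ref{left}), (\ref{right}) shows that $G(u)$ is
$D_{\ast x}^{\alpha}f(x+u)$ or $D_{x-}^{\alpha}f(x-u)$, according to the sign.
Fubini's theorem, which applies because $F^{(N)}\in L_{\infty}$, and the beta
integral
\[
\int_{v}^{h}(h-u)^{\alpha-1}(u-v)^{N-\alpha-1}du
=\frac{\Gamma(\alpha)\Gamma(N-\alpha)}{(N-1)!}(h-v)^{N-1}
\]
give
\begin{equation}
\int_{0}^{h}\frac{(h-u)^{\alpha-1}}{\Gamma(\alpha)}G(u)\,du
=\int_{0}^{h}\frac{(h-v)^{N-1}}{(N-1)!}F^{(N)}(v)\,dv=R(x\pm h).
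\label{taylor}
\end{equation}
The last equality is the ordinary Taylor formula for $F$. Hence
\[
|R(x\pm h)|\leq\frac{h^{\alpha}}{\Gamma(\alpha+1)}\|G\|_{\infty,[0,h]}.
\]
The norm here is at most $M_{\pm}(x)$. If $h\leq\delta$, it is also at most
$W_{\pm}(x)$, because $G(0)=0$. So (\ref{PQ}) applies to $c_{k}=R(k/n)$ with
\[
P=\frac{\delta^{\alpha}(W_{-}(x)+W_{+}(x))}{\Gamma(\alpha+1)},\qquad
Q=\frac{(x-a)^{\alpha}M_{-}(x)+(b-x)^{\alpha}M_{+}(x)}{\Gamma(\alpha+1)},
\]
and this is i).

Part ii) is a special case of i). Part iii) follows from i) and (\ref{mom}), and
iv) follows from iii) by taking suprema. Finally, for $\delta=n^{-\beta}$ with
$0<\beta<1$, both $\delta$ and $\varepsilon$ tend to $0$. By (\ref{finite}), so
does the right side of (\ref{iv}).
\end{proof}

The case $N=1$ of iv) gives Corollaries 31 and 33 of \cite{A14}. In the latter,
where $\alpha=\frac{1}{2}$, the constant $8.038/\sqrt{\pi}$ becomes
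$2/\sqrt{\pi}$.

\begin{remark}
\upshape Let $\delta=n^{-\beta}$ with $0<\beta<1$. If $W_{\pm}(x)=O(\delta)$,
then $E(x)=O(n^{-(\alpha+1)\beta})$. This is the rate pointed out after (85) in
\cite{A14}. That comment has to be read with such an assumption on the moduli,
which is made explicitly in \cite[Remark 34]{A14}. Indeed, $f(t)=t^{N}$ on
$[0,1]$ satisfies the hypothesis of ii) at $x=0$. Yet
$A_{n}(f,0)-f(0)\geq\chi(1)n^{-N}$, while $(\alpha+1)\beta>N$ for $\beta$ close
to $1$.
\end{remark}

\section{Complex Neural Network Approximations}

For $f=f_{1}+if_{2}$ with $f_{1},f_{2}$ real valued, the operators and the
derivatives are defined by the same formulae as before.

\begin{theorem}
Theorems \ref{cont}, \ref{smooth} and \ref{main} hold, with the same constants,
for complex valued $f$.
\end{theorem}

\begin{proof}
Corollary \ref{split} holds for complex $c_{k}$. Apart from it, the three proofs
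use only linear integral identities and the triangle inequality.
\end{proof}

Every term on the right sides of these theorems is a seminorm of $f$, so it is
at most the sum of the same terms for $f_{1}$ and $f_{2}$. Together with Remark
\ref{compare}, this yields Theorems 36--39 and 41 of \cite{A14}.

\end{document}
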